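# LINEAR BOUNDS ON THE EMPIRICAL DISTRIBUTION FUNCTION OF A SAMPLE FROM MANY POPULATIONS

Claude

*Autonomous unpublished manuscript*

Let $\mathbb F_n$ and $\bar F_n$ be the empirical df and the average df of the first $n$ terms of an independent sequence. Suppose that at most $r_n$ different df's occur among these terms. For $r_n$ of regular growth and nondecreasing $\lambda_n$, we find the series tests that decide whether, for every such sequence, $\mathbb F_n$ a.s. eventually stays below $\lambda_n\bar F_n$, and whether it stays above $\bar F_n/\lambda_n$ to the right of the smallest observation. Corresponding tests are given for the $k$th smallest observation when the df's are continuous.

The i.i.d. tests of Shorack and Wellner survive exactly when $r_n$ is bounded. When $r_n=n$ the two series are $\sum1/\lambda_n$ and $\sum\lambda_ne^{-\lambda_n}$. In particular, the upper bound that Shorack and Wellner stated for arbitrary df's is false.

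For continuous df's arriving in exchangeable order, convergence of the i.i.d. series is again sufficient.

*AMS subject classifications.* Primary 60F15; Secondary 60G70, 62G30.

*Key words and phrases.* Linear bounds, upper class sequences, extreme order statistics, non-i.i.d. case.

## 1. Introduction and statement of the theorems

Let $X_1,X_2,\dots$ be independent with df's $F_1,F_2,\dots$. The first $n$ observations have empirical df $\mathbb F_n$, average df $\bar F_n=n^{-1}\sum_1^nF_i$ and ordered values $X_{n:1}\le\dots\le X_{n:n}$. The best linear bounds on $\mathbb F_n$ in terms of $\bar F_n$ are given by

$$U_n\equiv\sup_t\frac{\mathbb F_n(t)}{\bar F_n(t)}\qquad\text{and}\qquad V_n\equiv\sup_{t\ge X_{n:1}}\frac{\bar F_n(t)}{\mathbb F_n(t)},$$

where $0/0=0$. Put $T_{nk}\equiv n\bar F_n(X_{n:k})$. For continuous df's we have a.s.

$$U_n=\max_{1\le k\le n}k/T_{nk},\qquad V_n=1\vee\max_{1\le k<n}T_{n,k+1}/k.\tag{1}$$

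The signs $\nearrow$ and $\searrow$ denote weak monotonicity, and $\log_2$, $\log_3$ are iterated logarithms.

Shorack and Wellner (1978) treated i.i.d. uniform observations. Under monotonicity conditions on $\lambda_n$, they proved that $P(U_n\ge\lambda_n\text{ i.o.})$ and $P(V_n\ge\lambda_n\text{ i.o.})$ are $0$ or $1$ according to the convergence or divergence of

$$\sum\frac1{n\lambda_n}\qquad\text{and}\qquad\sum\frac{\lambda_n^2}{n}e^{-\lambda_n},\tag{2}$$

respectively. The i.i.d. tests for $T_{nk}$ are due to Kiefer (1972), Robbins and Siegmund (1971) and Frankel (1976). Klass (1985) removed the regularity conditions from the Robbins–Siegmund criterion.

For arbitrary df's, linear bounds at a fixed $n$ were obtained by van Zuijlen (1976, 1978, 1982). Theorem 4 of Barber and Samworth (2025) gives $P(U_n\ge\lambda)\le\lambda^{-1}+2\lambda^{-2}$, which is close to the i.i.d. value $\lambda^{-1}$. Marcus and Zinn (1984) proved bounded laws of the iterated logarithm with a weight function that does not change with $n$.

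As to upper classes, Theorem 4 of Shorack and Wellner asserts that convergence of the first series in (2), with $n\lambda_n\nearrow$, is sufficient for arbitrary df's. They left the extension of the second test open. In fact neither test extends. If $X_n$ is uniform on $(-n,1-n)$, then $U_n\ge1/(X_n+n)$. Hence $P(U_n\ge n\text{ i.o.})=1$, although $\sum n^{-2}<\infty$. (The i.i.d. proof uses the monotonicity of $nU_n$, which is lost when $\bar F_n$ changes with $n$.)

Our purpose is to determine exactly how much is lost, as a function of the number of populations sampled. Let $\mathcal F(r)$ be the class of sequences $(F_i)$ such that, for every $n$, at most $r_n$ of $F_1,\dots,F_n$ are distinct. Let $\mathcal F_c(r)$ be the subclass in which all the df's are continuous. We assume that the real numbers $r_n$ satisfy

$$r_1=1,\qquad r_n\nearrow,\qquad r_n/n\searrow,\tag{3}$$

$$\text{either}\quad\liminf r_{2n}/r_n>1\quad\text{or}\quad r_n=O(n^\theta)\ \text{ for some }\theta<1.\tag{4}$$

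Condition (4) holds for every regularly varying $r_n$, and it is needed only when the series below diverge. The choice $r_n=1$ is the i.i.d. case, and $r_n=n$ allows all independent sequences.

With $L_n\equiv2\vee\log n$, define

$$H_n\equiv r_n\log\Big(1+\frac n{r_n}\Big),\qquad K_n\equiv r_n\log\Big(1+\frac{(n/r_n)^{1/2}}{L_n}\Big).\tag{5}$$

Put $H_0=K_0=0$, and write $\Delta H_n=H_n-H_{n-1}$ and $\Delta K_n=K_n-K_{n-1}$. These differences are nonnegative. They take over the role of $1/n$ in (2).

**THEOREM 1.** *Assume (3) and (4), and fix an integer $k\ge1$.*

(i) *If $0<c_n\searrow$, then*

$$\max_{\mathcal F_c(r)}P(T_{nk}\le c_n\text{ i.o.})=\begin{cases}0\\1\end{cases}\quad\text{according as}\quad\sum c_n^k\,\Delta H_n\ \begin{cases}<\infty\\=\infty.\end{cases}$$

(ii) *If $0<c_n\nearrow$, then*

$$\max_{\mathcal F_c(r)}P(T_{nk}\ge c_n\text{ i.o.})=\begin{cases}0\\1\end{cases}\quad\text{according as}\quad\sum c_n^ke^{-c_n}\Delta K_n\ \begin{cases}<\infty\\=\infty.\end{cases}$$

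We write "max" because the value $1$ is attained. Here and in the next two theorems it is attained by a sequence of continuous df's, which may depend on the boundary being tested.

**THEOREM 2.** *Assume (3) and (4), and let $0<\lambda_n\nearrow$. Then*

$$\max_{\mathcal F(r)}P(U_n\ge\lambda_n\text{ i.o.})=\begin{cases}0\\1\end{cases}\quad\text{according as}\quad\sum\frac{\Delta H_n}{\lambda_n}\ \begin{cases}<\infty\\=\infty.\end{cases}$$

The hypothesis $\lambda_n\nearrow$ cannot be weakened to $n\lambda_n\nearrow$, even for two populations. See Remark 1.

**THEOREM 3.** *Assume (3) and (4), and let $0<\lambda_n\nearrow$. Then*

$$\max_{\mathcal F(r)}P(V_n\ge\lambda_n\text{ i.o.})=\begin{cases}0\\1\end{cases}\quad\text{according as}\quad\sum\lambda_n^2e^{-\lambda_n}\Delta K_n\ \begin{cases}<\infty\\=\infty.\end{cases}$$

Summation by parts shows that only the orders of magnitude of $H_n$ and $K_n$ matter. Some special cases follow.

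| $r_n$ | series for $U_n$ | series for $V_n$ |
|---|---|---|
| bounded | $\sum n^{-1}\lambda_n^{-1}$ | $\sum n^{-1}\lambda_n^2e^{-\lambda_n}$ |
| $n^\theta$, $0<\theta<1$ | $\sum n^{\theta-1}(\log n)\lambda_n^{-1}$ | $\sum n^{\theta-1}(\log n)\lambda_n^2e^{-\lambda_n}$ |
| $n$ | $\sum\lambda_n^{-1}$ | $\sum L_n^{-1}\lambda_n^2e^{-\lambda_n}$ |

The last series converges if and only if $\sum\lambda_ne^{-\lambda_n}$ does. Indeed, convergence of either forces $\lambda_n\ge\frac12\log n$ eventually, and the terms with $\lambda_n>2\log n$ are summable in both. Thus

$$\lambda_n=\log n+2\log_2n+\alpha\log_3n$$

is upper class for $V_n$ for all independent sequences if and only if $\alpha>1$. In the i.i.d. case the leading term is $\log_2n$.

The two linear bounds respond differently to heterogeneity. We have $K_n\asymp H_n$ when $n/r_n\ge(\log n)^3$, but $K_n\asymp(nr_n)^{1/2}/\log n$ when $n/r_n\le(\log n)^2$. In the latter range our extremal populations overlap heavily. Note that the example with disjoint supports given above has $V_n\le2$.

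**COROLLARY.** *Assume (3) and (4).*

(i) *Every sequence in $\mathcal F(r)$ satisfies*

$$\limsup\frac{\log U_n}{\log r_n+\log_2n}\le1\qquad\text{and}\qquad\limsup\frac{V_n}{\log r_n+\log_2n}\le1\qquad\text{a.s.}$$

*Each inequality is a.s. an equality for some sequence in $\mathcal F_c(r)$.*

(ii) *For each of the two series in (2), convergence is a sufficient condition throughout $\mathcal F(r)$, for all $\lambda_n\nearrow$, if and only if $r_n$ is bounded.*

## 2. Proofs

Write $S_n\equiv n\mathbb F_n$ and $\Lambda_n\equiv n\bar F_n$. The letters $C$ and $\delta$ denote positive constants that depend at most on $k$ and $(r_n)$.

We may assume that the df's are continuous, by the usual spreading of atoms (compare van Zuijlen (1978)). Let $\omega$ be positive and summable on the countable set of all atoms of all the $F_i$, and zero elsewhere. Put $\chi(t)=t+\sum_{s\le t}\omega(s)$ and $Y_i=\chi(X_i)-\xi_i\omega(X_i)$, where the $\xi_i$ are auxiliary independent uniform $(0,1)$ variables. The df of $Y_i$ is continuous and is determined by $F_i$. Also $Y_i\le\chi(t)$ if and only if $X_i\le t$. So passing to $(Y_i)$ keeps us in $\mathcal F(r)$ and does not decrease $U_n$ or $V_n$.

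Let $g(r,x)\equiv r\log(1+(x/r)^{1/2})$, so that $K_n=g(r_n,n/L_n^2)$. Note that $g(r,4x)\le2g(r,x)$. Both $g(r,x)$ and $r\log(1+x/r)$ are increasing in each variable and homogeneous of degree one. Since $n/L_n^2\nearrow$, it follows from (3) that $G=H$ and $G=K$ both satisfy

$$G_1\le1,\qquad G_n\nearrow\infty,\qquad G_n/n\searrow.\tag{6}$$

For any $G$ satisfying (6), let $n(x)=\min\{n:G_n\ge x\}$ and $n_j=n(2^j)$, $j\ge1$. Then $G_{n_j}\le2G_{n_j-1}<2^{j+1}$. Moreover $\sum\psi_n\Delta G_n=\int_0^\infty\psi_{n(x)}\,dx$ for $\psi_n\ge0$. Hence, if $\psi_n$ is eventually nonincreasing,

$$\sum_n\psi_n\Delta G_n<\infty\quad\text{implies}\quad\sum_jG_{n_{j+1}}\psi_{n_j}<\infty.\tag{7}$$

We need three standard estimates. Let $Z$ be a sum of independent Bernoulli $(p_i)$ variables, with $\mu=\sum p_i$ and $v=\sum p_i^2$. For integers $j\ge0$,

$$P(Z=j)\le\mu^j/j!,\tag{8}$$

$$P(Z\le j)\le s^{-j}\exp\{-(1-s)\mu-(1-s)^2v/2\}\qquad\text{for }0<s\le1,\tag{9}$$

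$$P(Z=j)\ge(\mu-j)^je^{-\mu-v}/j!\qquad\text{if }\mu\ge j\text{ and all }p_i\le\tfrac12.\tag{10}$$

Inequality (9) is Markov's inequality for $s^Z$, together with $1-x\le e^{-x-x^2/2}$ on $[0,1]$. For the others, let $\pi_j$ be the $j$th elementary symmetric function of the $p_i$. Then $\pi_j\prod(1-p_i)\le P(Z=j)\le\pi_j$. We have $j!\,\pi_j\le\mu^j$, and $j!\,\pi_j\ge(\mu-j)^j$ if $\mu\ge j$. Finally, $1-p\ge e^{-p-p^2}$ on $[0,\frac12]$.

Our maximal inequalities come from counting the times at which an event switches on. This device goes back to Barndorff-Nielsen (1961). Fix $k\ge1$ and $c>0$. Let $t_n=\min\{t:\Lambda_n(t)=c\}$ if $n>c$, and $t_n=\infty$ otherwise. Then $t_n\searrow$. Put

$$q_n\equiv F_n(t_n),\qquad A_n\equiv[S_n(t_n)\ge k],\qquad A_0\equiv\emptyset.$$

For $n\ge k$ we have $P(T_{nk}=c)=0$, and the events $[T_{nk}\le c]$ and $[T_{nk}\ge c]$ agree a.s. with $A_n$ and $A_n^c$. Since $S_{n-1}(t_n)\le S_{n-1}(t_{n-1})$, the event $A_n\setminus A_{n-1}$ forces $X_n\le t_n$ and $S_{n-1}(t_n)=k-1$. Thus

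$$P(A_n\setminus A_{n-1})\le q_nP(S_{n-1}(t_n)=k-1).\tag{11}$$

Let $m(n)$ be the number of $i\le n$ with $F_i=F_n$. Since $\Lambda_n(t_n)\le c$, we have $q_n\le c/m(n)$.

**PROOF OF THEOREM 2.** From (8) and (11),

$$P\Big(\min_{k\le n\le N}T_{nk}\le c\Big)\le\frac{c^{k-1}}{(k-1)!}\sum_{n\le N}q_n.\tag{12}$$

Let $b_1,b_2,\dots$ be the multiplicities of the distinct df's among $F_1,\dots,F_N$. There are at most $r_N$ of them, and their sum is $N$. By concavity,

$$\sum_{n\le N}\frac1{m(n)}=\sum_a\sum_{m\le b_a}\frac1m\le2\sum_a\log(1+b_a)\le2H_N.$$

Therefore

$$P\Big(\min_{k\le n\le N}T_{nk}\le c\Big)\le\frac{2H_Nc^k}{(k-1)!}.\tag{13}$$

Take $c=k/\lambda$ and sum over $k$. By (1) and $k^k/k!\le e^k$, we get for $\lambda\ge6$

$$P\Big(\max_{n\le N}U_n\ge\lambda\Big)\le2H_N\sum_{k\ge1}k(e/\lambda)^k\le CH_N/\lambda.\tag{14}$$

If $\sum\Delta H_n/\lambda_n<\infty$, then $\lambda_n\to\infty$. For large $j$, the probability that $U_n\ge\lambda_n$ for some $n\in[n_j,n_{j+1}]$ is thus at most $CH_{n_{j+1}}/\lambda_{n_j}$. This is summable by (7), and Borel–Cantelli applies.

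If the series diverges, use $U_n\ge1/T_{n1}$ and Theorem 1(i) with $k=1$ and $c_n=1/\lambda_n$. □

**REMARK 1.** Under the hypothesis $n\lambda_n\nearrow$, the first test in (2) fails already for the two uniform laws on $(0,1)$ and $(1,2)$. Let $U_m'$ be the statistic $U$ computed from the first $m$ draws from $(0,1)$ alone. By the i.i.d. theorem, $\limsup U_m'=\infty$ a.s. So we can choose $N_0=0$ and $N_j>2N_{j-1}$ such that, with probability at least $1-2^{-j}$,

$$U_m'\ge j^2\quad\text{for some }m\text{ with }N_1+\dots+N_{j-1}<m\le N_1+\dots+N_j.$$

Draw from $(0,1)$ at the times $N_j<n\le2N_j$, and from $(1,2)$ at all other times. Set $n\lambda_n=j^2N_j$ for $2N_{j-1}<n\le2N_j$. Then $n\lambda_n\nearrow$ and $\sum(n\lambda_n)^{-1}\le\sum2j^{-2}<\infty$. But $\lambda_n\le j^2$ on $(N_j,2N_j]$, and $U_n\ge U'_m$ when exactly $m$ of the first $n$ draws come from $(0,1)$. Hence $P(U_n\ge\lambda_n\text{ i.o.})=1$.

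**PROOF OF THEOREM 3.** Let $c\ge2k$ and put $Q_k(c)\equiv(c/k)^{k-1}e^{k+2-c}$. For $n>c$, the count $S_{n-1}(t_n)$ has $\mu\ge c-1$ and $v\ge(m(n)-1)q_n^2$. So (9), with $s=k/c\le\frac12$, gives

$$P(S_{n-1}(t_n)\le k-1)\le Q_k(c)\exp(-m(n)q_n^2/8).$$

In the same way $P(A_N^c)\le Q_k(c)$ for $N>c$. The event $A_n^c$ is empty for $k\le n\le c$. If it occurs for some $n\in(c,N]$, then either $A_N^c$ occurs or $A_{n'}\setminus A_{n'-1}$ occurs for some $n'\in(n,N]$. By (11),

$$P\Big(\max_{k\le n\le N}T_{nk}\ge c\Big)\le Q_k(c)\Big[1+\sum_{n\le N}q_n\exp(-m(n)q_n^2/8)\Big].\tag{15}$$

For $0\le q\le c/m$ we have

$$qe^{-mq^2/8}\le\min\Big(\frac cm,\frac2{\sqrt m}\Big)\le\frac{4c}{m+c\sqrt m}.$$

By comparison with an integral, the sum of the right side over $m\le b$ is at most $8c\log(1+\sqrt b/c)$. This is concave in $b$. Summing over the populations as before yields

$$P\Big(\max_{k\le n\le N}T_{nk}\ge c\Big)\le Q_k(c)\,[1+8c\,g(r_N,N/c^2)].\tag{16}$$

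Let $\lambda\ge4$, and apply (16) with $k=i+1$ and $c=i\lambda$, for $i\ge1$. Here $Q_{i+1}(i\lambda)\le e^3(\lambda e^{1-\lambda})^i$ and $\lambda e^{1-\lambda}<\frac12$. The bracket is at most $i[1+8\lambda g(r_N,N/\lambda^2)]$. Summing over $i$ and using (1), we obtain

$$P\Big(\max_{n\le N}V_n\ge\lambda\Big)\le C\lambda e^{-\lambda}[1+\lambda\,g(r_N,N/\lambda^2)].\tag{17}$$

We claim that for all large $N$

$$g(r_N,N/\lambda^2)\le CK_N\qquad\text{whenever }\lambda\ge\log K_N.\tag{18}$$

If $r_N\le\sqrt N$, the left side is at most $r_N\log(1+\sqrt N)$, while $K_N\ge r_N\log(N^{1/4}/L_N)$. If $r_N>\sqrt N$, then $K_N\ge g(\sqrt N,N/L_N^2)\ge\sqrt N$. In that case $\lambda\ge L_N/2$, and the left side is at most $2K_N$. This proves (18).

Suppose the series of the theorem converges. Then $\lambda_n\to\infty$, and (7) with $G=K$ gives

$$\sum_jK_{n_{j+1}}\lambda_{n_j}^2\exp(-\lambda_{n_j})<\infty.$$

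In particular $\lambda_{n_j}\ge\log K_{n_{j+1}}$ for large $j$. By (17) and (18), the probability that $V_n\ge\lambda_n$ for some $n\in[n_j,n_{j+1}]$ is then at most $C$ times the $j$th term of this sum. Borel–Cantelli applies.

If the series diverges, use $V_n\ge T_{n2}$ and Theorem 1(ii) with $k=2$. □

**REMARK 2.** Keeping only the term $P(A_N^c)$ above gives $P(V_N\ge\lambda)\le C\lambda e^{-\lambda}$ for $\lambda\ge4$ and arbitrary df's. Van Zuijlen's inequality is $P(U_N\ge\lambda)\le C/\lambda$. So for $r_n=n$ the convergence halves need only bounds at a fixed $n$, and they hold for all row independent triangular arrays. The content of that case is the converse: a single sequence can be as bad as any array.

**PROOF OF THEOREM 1.** The convergence half of (i) follows from (13) and (7). That of (ii) follows from (16), (18) and (7). The blocking is the same as in the two preceding proofs.

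For the divergence halves, let $\psi(c)=c^k$ and $G=H$ in case (i), and let $\psi(c)=c^ke^{-c}$ and $G=K$ in case (ii). Suppose $\sum\psi(c_n)\Delta G_n=\infty$. Replace $c_n$ by $c_n\wedge1$ in case (i) and by $c_n\vee4k$ in case (ii). This shrinks the events in question. It either changes finitely many terms or makes $c_n$ constant, so the series still diverges. Now $\psi(c_n)\searrow$.

*Step 1: the order of sampling.* Let $R(n)$ be the largest of $1,2,4,\dots$ that does not exceed $1\vee(r_n/2k)$. Then

$$r_n/4k\le R(n)\le2R(n)-1\le r_n.$$

Put $N_0=2$. For $\nu\ge1$, let $N_\nu$ be the least power of two $n>N_{\nu-1}$ such that $R(n)>R(N_{\nu-1})$ or $n=N_{\nu-1}^8$. Let $R_\nu=R(N_\nu)$ and $b_\nu=N_\nu/R_\nu$. Then $R_0=1$, each $b_\nu$ is a power of two, and $b_\nu\ge2k$ for large $\nu$.

Stage $\nu$ consists of $R_\nu$ consecutive *runs*. Each run is $b_\nu$ draws from one population, and different runs of the stage use different populations. Stage $0$ starts at time $1$. Later stages are of two kinds.

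- If $R_\nu>R_{\nu-1}$, the stage is *new*. It starts at time $N_\nu+1$ and uses populations not sampled before. Any gap preceding it is filled with further draws from the last population used. We put $M_\nu=N_\nu$.
- If $R_\nu=R_{\nu-1}$, the stage is *old*. It follows stage $\nu-1$ immediately and uses the same populations. We put $M_\nu=N_{\nu-1}$, so that $N_\nu=M_\nu^8$ and $M_\nu^7\le b_\nu\le M_\nu^8$.

By induction, stage $\nu$ is over by time $2N_\nu\le N_{\nu+1}$. The populations are introduced in groups whose sizes are distinct powers of two. So a new stage $\nu$ brings their total number to at most $2R_\nu-1\le r_{N_\nu}$. Hence the sequence belongs to $\mathcal F(r)$, whatever laws we give the populations.

Next we show that

$$G_{2N_{\nu+1}}\le CG_{N_\nu}.\tag{a}$$

Under the first alternative in (4), there is a power of two $B$ with $R(Bn)>R(n)$ for all large $n$. So $N_{\nu+1}/N_\nu$ is bounded, and (a) follows from (6). Under the second alternative, $G_n\asymp r_n\log n$. Then (a) follows from $N_{\nu+1}\le N_\nu^8$ and

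$$r_{2N_{\nu+1}}\le4r_{N_{\nu+1}/2}\le16kR(N_{\nu+1}/2)=16kR_\nu\le16kr_{N_\nu}.$$

Let $\gamma_\nu=c_{2N_\nu}$. Grouping the terms with $2N_\nu<n\le2N_{\nu+1}$ and using (a), we find

$$\sum_\nu G_{N_\nu}\psi(\gamma_\nu)=\infty.\tag{b}$$

Fix a large $\nu_0$, depending only on $k$. Call stage $\nu$ *active* if $\nu\ge\nu_0$ and

$$\gamma_\nu\ge M_\nu^{-2}\ \text{ in case (i)},\qquad\gamma_\nu\le2\log M_\nu\ \text{ in case (ii)}.$$

An inactive stage $\nu\ge\nu_0$ has $\psi(\gamma_\nu)\le CM_\nu^{-3/2}$. Since $R_\nu\le M_\nu$, every stage has $G_{N_\nu}\le CM_\nu\log M_\nu$. Also $M_\nu\ge2^\nu$. Thus (b) remains true when the sum is restricted to active stages.

*Step 2: the populations.* An active stage $\nu$ gives each of its populations some mass in the interval $J_\nu=(-\nu-1,-\nu)$, with a density specified below. This mass is at most $\frac12$ if the stage is new, and equals $M_\nu^{-4}$ if it is old. A population takes part in at most one new stage, and $\sum M_\nu^{-4}<\frac12$. So its total assigned mass is less than $1$. The remainder is spread uniformly on $(0,1)$.

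When an active stage $\nu$ is under discussion, we write $N,M,R,b,c$ for $N_\nu,M_\nu,R_\nu,b_\nu,\gamma_\nu$. Let $n$ be a time in the stage, and let $t$ be in the closure of $J_\nu$. For $i\le n$ write $F_i(t)=p_i+e_i$, where

$$p_i=F_i(t)-F_i(-\nu-1)\ \text{ if draw }i\text{ belongs to stage }\nu,\qquad p_i=0\ \text{ otherwise}.$$

Then $e_i\ge0$, and

$$\sum_{i\le n}e_i\le6M^{-3}.\tag{c}$$

Indeed, a population sampled by time $n$ receives mass to the left of $J_\nu$ only from later old stages. This mass is at most $\sum_{\nu'\ge\nu}N_{\nu'}^{-4}\le2N^{-4}$. As $n\le2N$, it contributes at most $4M^{-3}$ to (c). A draw made before stage $\nu$ has mass in $J_\nu$ only if the stage is old. There are then at most $2M$ such draws, and they contribute at most $2M^{-3}$.

In the *separated layout*, $J_\nu$ is cut into $R$ equal intervals, numbered from right to left. The population of the $a$th run spreads its mass uniformly on the $a$th interval, the mass being $\frac12$ in a new stage. Suppose $n$ is the $m$th draw of a run, and $p>0$ does not exceed this mass. Then we can choose $t$ so that $p_i=p$ for the $m$ draws of the current run and $p_i=0$ for all other $i\le n$.

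*Step 3: case (i).* Use the separated layout in every active stage. In each run, let $m$ range over the powers of two in $[2k,b]$ if the stage is new, and in $[M^4,b]$ if it is old. There are at least $\delta\log(1+b)$ such $m$.

At the time $n$ of the $m$th draw, choose $t$ corresponding to $p=c/2m$. By (c),

$$\Lambda_n(t)\le c/2+6M^{-3}\le c\le c_n.$$

Let $E$ be the event that at least $k$ of the last $m/2$ draws are $\le t$. On $E$ we have $T_{nk}\le c_n$. By comparison with a binomial variable,

$$P(E)\ge\binom{m/2}kp^k(1-p)^{m/2}\ge\tfrac12(c/4k)^k.$$

The events $E$, over all $m$, all runs and all active stages, depend on disjoint sets of draws. Within a stage their probabilities sum to at least $\delta c^kR\log(1+N/R)$, and $R\log(1+N/R)\ge H_N/4k$. By (b) and Borel–Cantelli, infinitely many of them occur a.s. This proves (i).

*Step 4: checkpoints for case (ii).* In each active stage we shall specify the densities and choose pairs $(n,t)$, with distinct times $n$, called *checkpoints*. The checkpoints of all stages are listed together in order of time. They will have three properties.

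(C1) At each checkpoint, $\sum p_i=c$, $\max p_i\le\frac14$ and $\sum p_i^2\le1$.

(C2) If $n'$ is the time of the checkpoint $d$ places before $(n,t)$, then the $p_i$ belonging to $(n,t)$ satisfy

$$\sum_{n'<i\le n}p_i\ge\min(c-1,\ d^{1/3}/32).$$

(C3) The stage contains at least $(c/8)R\log(1+\sqrt b/c)$ checkpoints.

Recall that $4k\le c\le2\log M$.

*Long runs: $b\ge4c^2$.* This case includes every old active stage. Use the separated layout. Let $m_0=\lceil c^2\rceil$ if the stage is new, and $m_0=M^5$ if it is old. Put $m_{u+1}=\lceil(1+1/c)m_u\rceil$. In each run, and for each $m_u\le b$, place a checkpoint at the $m_u$th draw, with $p=c/m_u$. (This is the spacing familiar from the i.i.d. argument of Robbins and Siegmund.) We have $p\le\frac14$ in a new stage and $p\le M^{-4}$ in an old one, so the choice is possible. Since $\sum p_i^2=c^2/m_u\le1$, (C1) holds.

If $n'$ precedes the current run, the sum in (C2) equals $c$. Otherwise it equals

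$$c\Big(1-\frac{m_{u-d}}{m_u}\Big)\ge c\Big(1-\frac1{1+d/c}\Big)=\frac{cd}{c+d}.$$

This is at least $c-1$ if $d\ge c^2$, and at least $\sqrt d/2$ if $d<c^2$. So (C2) holds.

Since $m_{u+1}\le(1+2/c)m_u$, each run has at least $(c/2)\log(b/m_0)$ checkpoints. Put $y=\sqrt b/c\ge2$. In a new stage $b/m_0\ge y^2/2\ge y$. In an old stage $b/m_0\ge M^2$ and $y\le M^4/4$. In both cases $(b/m_0)^2\ge1+y$, which gives (C3).

*Short runs: $b<4c^2$.* The stage is new. We now share the mass $c$ among many populations, the $u$th most recent receiving weight about $u^{-2/3}$. These weights are square summable, which will give (C1). Their partial sums grow like a power, which will give (C2).

Let $\beta=\sqrt b/4$ and $\sigma_W=\sum_{u=1}^Wu^{-2/3}$. Take the largest integer $W$ with $\beta\sigma_W\le c$. Since $\frac14\le\beta<c/2$, $\sigma_2<2$ and $\sigma_W\ge W^{1/3}$, we have $2\le W\le(4c)^3$. Also $R>N/4c^2$ and $c\le2\log N$. Hence $R/2\ge W+1$, provided $\nu_0$ is large.

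Let $w$ be the continuous nonincreasing function, linear between consecutive integers, with

$$w(u)=1\ \ (u\le1),\qquad w(u)=u^{-2/3}\ \ (u=1,\dots,W),\qquad w(u)=0\ \ (u\ge W+1).$$

Let $t(x)$ be the decreasing affine map of $[0,R+W+1]$ onto $[-\nu-1,-\nu]$. The population of the $a$th run gives the interval $(-\nu-1,t(x)]$ the mass

$$w(x-a)/(4\sqrt b).$$

This defines a density on $J_\nu$ of total mass $1/(4\sqrt b)\le\frac14$.

The checkpoint times are every $\lceil\sqrt b\rceil$th draw in the second half of the stage. There are at least $N/(8\sqrt b)=R\sqrt b/8$ of them. As $\log(1+y)\le y$, this gives (C3).

Let such a time $n$ lie in run $a$, so that $a\ge W+2$. With $t=t(x)$, the sum $\sum_{i\le n}p_i$ is continuous in $x$. At $x=a+1$ it is at most $\beta\sigma_W\le c$. At $x=a-1$ the completed runs alone contribute $\beta(1+\sigma_W)\ge\beta\sigma_{W+1}>c$. Choose $x\in[a-1,a+1]$ at which the sum equals $c$, and take $(n,t(x))$ as the checkpoint. Then

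$$\sum p_i^2\le\frac1{16}\sum_{u\ge-1}w(u)^2\le\frac1{16}\Big(2+\sum_{u\ge1}u^{-4/3}\Big)<1,$$

and (C1) holds.

To verify (C2), we may suppose that $p_i>0$ for some $i\le n'$, since otherwise the sum is $c$. Then $n'$ is in the same stage, and $D\equiv n-n'=d\lceil\sqrt b\rceil$ lies between $d\sqrt b$ and $db$. The run $a'$ containing draw $i$ satisfies $x-a'<W+1$, so $a-a'\le W+1$. Therefore

$$D\le(W+2)b\le4(W-1)b.$$

It follows that each of the last $\lceil D/4\rceil$ draws up to time $n$ lies in a run $a''$ with $a-a''\le\min(W-1,d)$. For such a run $x-a''\le\min(W,d+1)$, and hence $w(x-a'')\ge(2d)^{-2/3}$. Consequently

$$\sum_{n'<i\le n}p_i\ge\frac{d\sqrt b}4\cdot\frac{(2d)^{-2/3}}{4\sqrt b}\ge\frac{d^{1/3}}{32}.$$

This proves (C2).

*Step 5: conclusion of case (ii).* Let $(\ell_j,\tau_j)$ be the $j$th checkpoint, and let $E_j\equiv[S_{\ell_j}(\tau_j)<k]$. Let $c$ be the level $\gamma_\nu$ of its stage. On $E_j$ we have

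$$T_{\ell_jk}\ge\Lambda_{\ell_j}(\tau_j)\ge c\ge c_{\ell_j}.$$

So it suffices to prove that $P(E_j\text{ i.o.})=1$.

By (C1) and (c), the count $S_{\ell_j}(\tau_j)$ has success probabilities at most $\frac12$, with $c\le\mu\le c+1$ and $v\le3$. Thus (10) gives

$$P(E_j)\ge\delta c^{k-1}e^{-c}.\tag{d}$$

Since $r_N/4k\le R\le r_N$ and $c\le2L_N$, we have $R\log(1+\sqrt b/c)\ge K_N/8k$. So (C3), (d) and (b) show that $\sum P(E_j)=\infty$.

Put $\phi(y)=e(1+y)^{k-1}e^{-y}$. By (9) with $s=1/(1+y)$, a Bernoulli sum of mean at least $y$ is less than $k$ with probability at most $\phi(y)$. Let $h<j$. On $E_j$, fewer than $k$ of the draws with $\ell_h<i\le\ell_j$ are $\le\tau_j$. These draws are independent of $E_h$. From (C2) and (d),

$$\begin{aligned}P(E_h\cap E_j)&\le P(E_h)\big[\phi(c-1)+\phi\big((j-h)^{1/3}/32\big)\big]\\&\le CP(E_h)P(E_j)+P(E_h)\,\phi\big((j-h)^{1/3}/32\big).\end{aligned}\tag{e}$$

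The lemma of Kochen and Stone (1964) states that if $\sum P(E_j)=\infty$, then

$$P(E_j\text{ i.o.})\ge\limsup_{J\to\infty}\frac{\big(\sum_{j\le J}P(E_j)\big)^2}{\sum_{h,j\le J}P(E_h\cap E_j)}.$$

The right side is positive by (e), because $\sum_d\phi(d^{1/3}/32)<\infty$.

Finally, $\tau_j\to-\infty$. So the event $[E_j\text{ i.o.}]$ is unchanged when finitely many $X_i$ are left out of the counts. By Kolmogorov's zero-one law its probability is $1$. □

**PROOF OF THE COROLLARY.** (i) Take $\lambda_n=H_n^{1+\varepsilon}$ in Theorem 2 and $\lambda_n=(1+\varepsilon)\log(2+K_n)$ in Theorem 3. By the Abel–Dini theorem, the series converge for $\varepsilon>0$ and diverge for $\varepsilon=0$. When $r_n\le\sqrt n$, both $H_n$ and $K_n$ are of order $r_n\log n$. When $r_n>\sqrt n$, both lie between $r_n/2L_n$ and $r_n\log(1+n)$. Hence $\log H_n\sim\log K_n\sim\log r_n+\log_2n$.

(ii) If $r_n$ is bounded, then $H_n\asymp K_n\asymp\log n$. Otherwise $G_n/\log n\to\infty$, for $G=H$ and for $G=K$. Choose $2\le a_1<a_2<\cdots$ with $G_{a_j}\ge j^2\log a_j$, and let $\psi_n=\sum_{j:\,a_j\ge n}1/G_{a_j}$. Then

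$$\psi_n\searrow0,\qquad\sum\psi_n/n<\infty,\qquad\sum\psi_n\Delta G_n=\infty.$$

For large $n$, define $\lambda_n\ge2$ by $1/\lambda_n=\psi_n$ or by $\lambda_n^2e^{-\lambda_n}=\psi_n$. Now apply Theorem 2 or Theorem 3. □

## 3. The case of df's in random order

The extremal sequences above depend on the order in which the populations are sampled. When the order is exchangeable the loss disappears, even if all the df's are different.

Suppose that $F_1,F_2,\dots$ is an exchangeable sequence of random continuous df's. Given this sequence, let the $X_i$ be independent with df's $F_i$. We still define $U_n$ and $V_n$ using the realized average $\bar F_n=n^{-1}\sum_1^nF_i$.

**THEOREM 4.** *In this model, let $0<\lambda_n\nearrow$ be nonrandom. If $\sum(n\lambda_n)^{-1}<\infty$, then $P(U_n\ge\lambda_n\text{ i.o.})=0$. If $\sum n^{-1}\lambda_n^2e^{-\lambda_n}<\infty$, then $P(V_n\ge\lambda_n\text{ i.o.})=0$.*

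**PROOF.** Inequalities (12) and (15) hold conditionally on the df's. The point $t_n$ is a symmetric function of $F_1,\dots,F_n$, so

$$Eq_n=n^{-1}E\Lambda_n(t_n)\le c/n.$$

Put $G_N=\sum_{n\le N}1/n$. After taking expectations, the right sides of (12) and (15) are at most $G_Nc^k/(k-1)!$ and $Q_k(c)(1+cG_N)$. The summations that led to (14) and (17) now give, for $\lambda\ge6$,

$$P\Big(\max_{n\le N}U_n\ge\lambda\Big)\le CG_N/\lambda,\qquad P\Big(\max_{n\le N}V_n\ge\lambda\Big)\le CG_N\lambda^2e^{-\lambda}.$$

Since $G$ satisfies (6), the result follows from (7) and Borel–Cantelli. □

Neither series condition can be weakened, since the model contains the i.i.d. case.
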